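# The Price of Side Constraints in Online Multiple Resource Allocation with Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online resource allocation with departures, requests arrive in batches and ask to occupy a resource for an interval of time. Amidu, Elbassioni and Gabor showed that a per-batch load balancing quota preserves the logarithmic competitive ratio, provided that the weights shrink as the quota grows. We ask which side constraints are really free, and what the others cost. Each batch may carry any constraint that is closed under taking subsets. Let $R$ be the product of the known fluctuation ratios of value densities, durations and demands, and let every weight be an $o(1/\log R)$ fraction of capacity. With no limit on running time, the optimal deterministic competitive ratio is $(1+o(1))\log_{3/2}R$ if advance booking is allowed, and $(1+o(1))\log_2R$ if requests start on arrival. We also determine the optimal leading constant when a batch can take at most $1/\tau$ of any capacity, for every integer $\tau\ge1$. In contrast, load balancing quotas of any size, and intersections of at most $\ln R$ matroids, leave the leading constant at its unconstrained value. If the duration and demand fluctuations are bounded, randomization achieves that value under every subset-closed constraint, against an oblivious adversary.

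**Keywords:** Online Knapsack Problems, Side Constraints, Primal-Dual Algorithms, Competitive Ratio

## 1. Introduction

An online allocation system must commit limited capacity before it knows what later requests will be worth. In cloud computing and in reservation systems the capacity is reusable, since an admitted request leaves after a stated duration. The Online Multiple Knapsack problem with Departures (OMKD) models this situation. For small requests, its optimal competitive ratio is logarithmic in the fluctuations of value density and duration [2].

Capacity is rarely the only restriction. Requests submitted together may have to be (i) spread out, so that no resource receives too many of them; (ii) kept apart, because they are replicas of one service; or (iii) kept together, because they communicate. Amidu, Elbassioni and Gabor [1] introduced the first restriction into OMKD. They presented its analysis as evidence that the primal-dual method can absorb additional constraints at no loss.

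This paper examines how far that is true. We allow an arbitrary subset-closed constraint in each batch and find the optimal deterministic ratio, including its leading constant, for small weights. The ratio stays logarithmic, but the constant can increase. Restrictions of type (i) are free, while those of type (iii) are as costly as any constraint can be. Quotas also have a second effect: they reduce the cost of all other constraints, by an amount that we compute.

Section 2 discusses earlier work, and Section 3 gives the model and the results. Section 4 treats arbitrary constraints, and Section 5 proves the matching lower bound. Section 6 covers load balancing and its generalizations. Section 7 considers randomization.

## 2. Related work

For the online knapsack problem with infinitesimal items and density fluctuation $\bar\theta$, the optimal ratio is $1+\ln\bar\theta$ [3]. With departures and duration fluctuation $\bar d$, [2] obtains the order-optimal ratio $O(\log(\bar\theta\bar d))$. For single jobs that start on arrival and large capacities, [4] obtains $\ln(\bar\theta\bar d)$ plus lower-order terms, and shows that the leading constant is optimal. Neither paper has side constraints on batches.

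The closest work is [1], which allows at most $q$ requests of a batch on each resource. Put $\gamma'=2\ln(2+4\bar\theta\bar d)$. For resources with common bounds, Theorem 5.1 of [1] gives the ratio $2\gamma'/\ln2\approx5.77\ln(\bar\theta\bar d)$ when every weight is at most a $\ln2/(q\gamma')$ fraction of capacity. This condition makes the whole share of a batch on a resource small. Bounds on a bidder's total demand play a similar role in online multi-unit auctions [8]. Large batches are treated in [5] by convex regularization, for fractional matching and for allocation with free disposal, without departures.

We borrow several ideas.

- Exponential prices and their primal-dual analysis are standard [6, 7], and random thinning is combined with such prices in [9].
- Our time windows are related to the inspection times of [4] and to the left/right split in the feasibility proof of [1].
- Our lower bound extends the elimination tournament of [10], where deterministic and randomized makespan minimization give $\log_2$ and $\ln$, respectively. A factor $1/\ln2$ also arises for $L_p$ load balancing [11].
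- Shrinking a common intersection is a known device in online interval selection [12].
- Lemma 6.3 adapts the classical greedy analysis for independence systems [13], and Section 7 uses a convex program per batch, as in [5].

To our knowledge, the cost of general batch constraints in OMKD has not been studied.

## 3. Online Resource Allocation with Departures and Side Constraints

### 3.1. The Model

We use the multi-dimensional model of [1]. Each resource $k\in K$ has a set $M_k$ of dimensions, with capacities $C_{km}>0$. Time consists of integer slots. At slot $i$ a batch $N_i$ of requests arrives, together with a set $E_i\subseteq N_i\times K$ of eligible *pairs*. A pair $j=(n,k)$ has a reward $v_j>0$. If accepted, it places weight $w_{jm}\ge0$ on dimension $m\in M_k$ during an interval $T_{jm}$ of $d_{jm}$ slots, which starts no earlier than $i$.

The batch also carries a nonempty family $\mathcal F_i$ of subsets of $E_i$. Each member contains at most one pair per request. The family is *hereditary*, that is, closed under taking subsets. The algorithm must irrevocably accept some $S_i\in\mathcal F_i$ without exceeding any capacity in any slot.

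We write $v(S)=\sum_{j\in S}v_j$, and use the same convention for other quantities indexed by pairs. ALG is the total reward of the algorithm, and OPT is the best offline reward under the same constraints. The competitive ratio is the supremum of OPT/ALG, with ALG replaced by its expectation for a randomized algorithm.

### 3.2. Variants

In the *load balancing* variant of [1], a set belongs to $\mathcal F_i$ if it has at most one pair per request and at most $q_k$ pairs on each resource $k$. In the *co-location* variant, any number of the requests of a batch may be accepted, but all of them must go to the same resource.

A hereditary family is a *$p$-system* if, for every $U\subseteq E_i$, any two of its members that are maximal within $U$ differ in size by a factor of at most $p$. An intersection of $p$ matroids is a $p$-system [13]. Load balancing is an intersection of two partition matroids, so it is a 2-system for all quotas.

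Heredity cannot be dropped. Under an all-or-nothing rule, a batch can act as one item that fills the knapsack, and the deterministic ratio is then at least $\bar\theta$.

### 3.3. Notation and Assumptions

The following bounds hold for every pair $j$ on resource $k$, and are known to the algorithm.

**(A1)** $\rho_k^{\min}\le v_j/\sum_mw_{jm}d_{jm}\le\rho_k^{\max}$.

**(A2)** If $w_{jm}>0$, then $d_k^{\min}\le d_{jm}\le d_k^{\max}$ and $\sum_{m'}w_{jm'}\le\xi_kw_{jm}$. Here $d_k^{\min}$ is a positive integer.

**(A3)** $w_{jm}\le\epsilon C_{km}$ for all $m$.

Let $\bar\rho_k=\rho_k^{\max}/\rho_k^{\min}$ and $\bar d_k=d_k^{\max}/d_k^{\min}$, and let $R\ge\max_k\bar\rho_k\bar d_k\xi_k$. In one dimension $\xi_k=1$, and $\bar\rho_k$ is the usual $\bar\theta_k$. All asymptotic statements are for $R\to\infty$.

Two more parameters describe an instance.

- We set $\kappa=1$ if every interval starts at its arrival slot, and $\kappa=2$ if advance booking is allowed.
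- We let $\tau$ be a positive integer such that every member of any $\mathcal F_i$ that respects the capacities uses at most $1/\tau$ of each capacity in each slot.

The value $\tau=1$ is always valid. A quota $q\le1/\epsilon$ on every resource permits $\tau=\lfloor1/(q\epsilon)\rfloor$. Define
$$\lambda=\lambda(\kappa,\tau)=\tau\ln\Big(1+\frac1{\kappa\tau}\Big),\qquad\text{so that}\quad \ln\tfrac32\le\lambda<\frac1\kappa .$$

### 3.4. Results and Comparison with Earlier Work

- **Arbitrary constraints (Theorems 4.1 and 5.1).** If $\epsilon=O(1/\log R)$, all hereditary constraints admit a deterministic ratio $O(\log R)$. If $\epsilon=o(1/\log R)$, the optimal deterministic ratio is
$$(1+o(1))\,\frac{\ln R}{\tau\ln\big(1+\frac1{\kappa\tau}\big)}.$$
One algorithm attains this for all $\kappa$ and $\tau$. The lower bound uses only co-location.
- **Free constraints (Theorem 6.1).** If $\epsilon=o(1/\log R)$, a greedy algorithm has ratio at most $(1+o(1))\max\{p,\kappa\ln R\}$ on $p$-systems. For $p\le\kappa\ln R$, this is asymptotically the best deterministic ratio even without side constraints.
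- **Randomization (Theorem 7.1).** If $\bar d_k$ and $\xi_k$ are bounded and $\epsilon=O(1/\log R)$, all hereditary constraints admit a randomized ratio $(1+o(1))\kappa\ln R$ against an oblivious adversary.

For $\epsilon=o(1/\log R)$, the optimal deterministic coefficients of $\ln R$ are as follows.

| Constraints | Start on arrival | Advance booking |
|---|---|---|
| Arbitrary, $\tau=1$ | $1/\ln2\approx1.443$ | $1/\ln\frac32\approx2.466$ |
| Arbitrary, $\tau=2$ | $\approx1.233$ | $\approx2.241$ |
| Arbitrary, $\tau=5$ | $\approx1.097$ | $\approx2.098$ |
| Load balancing only, any quotas | $1$ | $2$ |

The unconstrained value $\kappa\ln R$ serves here as a yardstick. For $\kappa=1$ and one dimension it is due to [4].

For resources with common bounds, the results strengthen Theorem 5.1 of [1]. Remove $q$ from its hypothesis, so that only $\epsilon\le\ln2/\gamma'$ is assumed. For large $R$, Theorem 6.1 then gives a ratio below $2.4\ln R$ for load balancing. Theorem 4.1 gives a ratio below $3.5\ln R$ for every hereditary constraint.

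The algorithms for arbitrary constraints optimize over $\mathcal F_i$ and are not polynomial in general; a single batch can encode maximum independent set. The lower bound uses many resources and durations of many slots. We do not determine the lower-order terms, or the optimal randomized constant when $\bar d_k$ or $\xi_k$ grows with $R$.

## 4. Arbitrary Side Constraints

### 4.1. Prices and the Main Idea

We charge for the *peak* load in a short window of time, rather than for the load in each slot. Fix $\eta\in(0,1/2)$. For resource $k$, partition time into windows of $\ell_k=\lceil\eta d_k^{\min}\rceil\le d_k^{\min}$ slots. A *cell* is a triple $c=(k,m,W)$, where $W$ is such a window. Its *base price* is
$$b_c=\eta\rho_k^{\min}\ell_kC_{km}.$$

Put $a_{jc}=w_{jm}/C_{km}$ if $j$ is on resource $k$ and $T_{jm}$ intersects $W$, and $a_{jc}=0$ otherwise. We say that $j$ *meets* $c$ if $a_{jc}>0$, and denote the set of such pairs by $E^c$. For a set $S$ of pairs, let
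$$y_c(S)=\sum_{j\in S}a_{jc},\qquad z_c(S)=\max_{t\in W}\sum_{j\in S\cap E^c:\ t\in T_{jm}}a_{jc}.$$
Thus $S$ respects the capacities exactly when $z_c(S)\le1$ for all $c$.

Let $\varphi(s)=(e^s-1)/s=\int_0^1e^{su}\,du$. This function is increasing, and $\varphi(s+s')\le e^{s'}\varphi(s)$ for $s'\ge0$. Define $\gamma$ and $\delta$ by
$$\varphi(\gamma)=2R/\eta^2,\qquad\delta=\gamma\epsilon.\tag{1}$$
Then $\gamma>3$. For $\eta=1/\ln R$ we have $\gamma=\ln R+O(\ln\ln R)$.

For a load vector $x$ indexed by the cells, define the potential
$$\Phi(x)=\sum_c\Phi_c(x_c),\qquad\Phi_c(s)=\frac{b_c}{\gamma}(e^{\gamma s}-1)=b_c\,s\,\varphi(\gamma s).$$
The *price* of cell $c$ at load $s$ is $\Phi_c'(s)=b_ce^{\gamma s}$.

The utility of a batch is its accepted reward minus the increase in potential. In a primal-dual analysis, this utility has to cover the reward of the offline choice minus its price. The difficulty is that the offline choice may fill a whole resource, which would increase the potential enormously. We therefore compare with a random sample of the offline choice. The sample is allowed by heredity, and the largest affordable sampling rate determines the competitive ratio.

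### 4.2. Online Algorithm

> **Algorithm 1.** Start with $A_0=\emptyset$. For each batch $i$:
> 1. Choose $S_i\in\mathcal F_i$ maximizing $v(S)-\Phi(z(A_{i-1}\cup S))$.
> 2. Accept $S_i$ and set $A_i=A_{i-1}\cup S_i$.

The algorithm makes no capacity test, and does not use $\kappa$ or $\tau$.

**Theorem 4.1.** *Assume (A1)–(A3), and let the families $\mathcal F_i$ be hereditary. Let*
$$\mu=\frac{\ln2}{2\varphi(\delta)},\qquad\text{or, if }\delta\le\tfrac14,\qquad\mu=\lambda e^{-6\sqrt\delta}.\tag{2}$$
*Algorithm 1 is feasible. For either choice of $\mu$, if $\mu>3\eta$, its competitive ratio is at most*
$$\frac{\gamma}{(1-2\eta)(\mu-3\eta)}.$$
*With $\eta=1/\ln R$, this gives $O(\log R)$ for $\epsilon=O(1/\log R)$, and $(1+o(1))\ln R/\lambda$ for $\epsilon=o(1/\log R)$, uniformly in $\tau$.*

The theorem follows from four lemmas. The first two hold for every $\gamma>0$ and will be used again later. Throughout, $O$ is an optimal offline solution and $O_i=O\cap E_i$.

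**Lemma 4.2.** *For every pair $j$, cell $c$ and set $S$ of pairs:*

*(a) $\sum_{c'}b_{c'}a_{jc'}\le3\eta v_j$.*

*(b) If $j$ meets $c$, then $v_j\le R\eta^{-2}b_ca_{jc}$.*

*(c) $z_c(S)\le y_c(S)\le2z_c(S)$.*

**Lemma 4.3.** *Let $A_1\subseteq A_2\subseteq\cdots$, where $A_i$ consists of pairs from the batches up to $i$. Put $x^{(i)}=z(A_i)$ for all $i$, or, if the sets are random, $x^{(i)}=\mathbb E\,y(A_i)$ for all $i$. Let $x$ be the final vector. For $j\in E_i$, define*
$$\pi_j=\sum_cb_ce^{\gamma x_c^{(i)}}a_{jc}.$$
*Then*
$$\pi(O)\le3\eta\,\mathrm{OPT}+\frac{\kappa\gamma}{1-2\eta}\,\Phi(x).$$

**Lemma 4.4.** *Let $\mu$ be as in (2), and let $X$ contain each pair of $O_i$ independently with probability $\mu/\gamma$. For every cell $c$,*
$$\mathbb E\,e^{\gamma z_c(X)}\le1+y_c(O_i)/\kappa.$$

**Lemma 4.5.** *Algorithm 1 respects all capacities.*

*Proof of Lemma 4.2.* (a) An interval of $d\ge\ell_k$ slots intersects at most $d/\ell_k+2\le3d/\ell_k$ windows. The sum is therefore at most $3\eta\rho_k^{\min}\sum_mw_{jm}d_{jm}\le3\eta v_j$.

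(b) By (A1) and (A2),
$$v_j\le\rho_k^{\max}d_k^{\max}\xi_kw_{jm}\le R\rho_k^{\min}d_k^{\min}w_{jm}.$$
On the other hand, $b_ca_{jc}\ge\eta^2\rho_k^{\min}d_k^{\min}w_{jm}$.

(c) The first inequality is immediate. An interval of at least $\ell_k$ slots that intersects $W$ contains the first or the last slot of $W$, which gives the second. ∎

*Proof of Lemma 4.3.* Write $b_ce^{\gamma s}=b_c+\gamma\Phi_c(s)$. By Lemma 4.2(a), the terms $b_c$ contribute at most $3\eta\,\mathrm{OPT}$. It remains to prove that
$$\sum_i\sum_{j\in O_i}\sum_c\Phi_c(x_c^{(i)})\,a_{jc}\le\frac{\kappa}{1-2\eta}\Phi(x).\tag{3}$$
For $\kappa=2$, this follows from $x^{(i)}\le x$ and $y_c(O)\le2$.

Let $\kappa=1$. Fix $j\in O_i$ and a dimension $m$ that it uses. Let $W_1,\dots,W_h$ be the windows that $T_{jm}$ intersects, in order, so that $i\in W_1$. Every interval of $A_i$ starts by slot $i$. Hence $x^{(i)}$ is nonincreasing along these windows.

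If $\ell_k=1$, then $T_{jm}$ contains the last slot of every one of these windows. Otherwise $\eta d_k^{\min}>1$, so $\ell_k\le2\eta d_k^{\min}$ and $h\ge1/(2\eta)$. In that case $T_{jm}$ contains the last slots of $W_1,\dots,W_{h-1}$. By monotonicity, $W_h$ accounts for at most a fraction $1/h\le2\eta$ of the contribution of $(j,m)$ to (3).

So, at the cost of a factor $1/(1-2\eta)$, we may count only the windows whose last slot lies in $T_{jm}$. The relative load of $O$ in that slot is at most 1. Together with $x^{(i)}\le x$, this proves (3). ∎

*Proof of Lemma 4.4.* Consider only the pairs of $O_i$ that meet $c=(k,m,W)$. Write $a_j=a_{jc}$, $y=y_c(O_i)$ and $Z=\gamma z_c(X)$. We have $\gamma a_j\le\delta$, $z_c(O_i)\le1/\tau$ and $y\le2$.

For the first choice of $\mu$,
$$\mathbb E\,e^Z\le\mathbb E\,e^{\gamma y_c(X)}=\prod_j\Big(1+\frac\mu\gamma(e^{\gamma a_j}-1)\Big)\le e^{\mu\varphi(\delta)y}.\tag{4}$$
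The right side equals $2^{y/2}\le1+y/2$, as required.

Now take the second choice. Split the pairs into two classes: those whose interval contains the first slot of $W$, and the rest, whose intervals all contain its last slot. Each class has $\sum a_j\le1$. Order the first class by decreasing end time and the second by increasing start time. The pairs that occupy a given slot of $W$ then form an initial segment of each class.

For $l=1,2$, let $\Delta_l\ge0$ be the largest initial sum in class $l$, including the empty sum, of the centered variables
$$\gamma a_j\big(\mathbf 1_{j\in X}-\mu/\gamma\big).$$
The variables $\Delta_1$ and $\Delta_2$ are independent. In each slot, $\gamma$ times the expected relative load of $X$ is at most $\mu/\tau\le\lambda/\tau$. Therefore
$$Z\le\lambda/\tau+\Delta_1+\Delta_2.\tag{5}$$

Within a class, the centered variables are bounded by $\delta$ in absolute value. Their total variance is at most $\mu\delta\sum a_j\le\delta$. If $M$ is their sum, the inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\mathbb E\,e^{M/\sqrt\delta}\le e$. By Doob's maximal inequality,
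$$\Pr[\Delta_l\ge s]\le e^{1-s/\sqrt\delta}.$$
Thus $\Delta_l$ is stochastically dominated by $\sqrt\delta\,(1+\mathcal E)$, where $\mathcal E$ is a standard exponential variable. Since $\sqrt\delta\le1/2$,
$$\mathbb E\,e^{\Delta_l}\le\frac{e^{\sqrt\delta}}{1-\sqrt\delta}\le e^{5\sqrt\delta/2}.\tag{6}$$

Finally, $e^Z-1=Z\varphi(Z)\le\sum_{j\in X}\gamma a_j\varphi(Z)$. Conditioned on $j\in X$, the sample is distributed as $X\cup\{j\}$, and adding $j$ increases $Z$ by at most $\delta$. By (5) and (6),
$$\mathbb E\,e^Z-1\le\mu y\,\mathbb E\,\varphi(Z+\delta)\le\mu y\,\varphi(\lambda/\tau)\,e^{\delta+5\sqrt\delta}\le y\,\lambda\,\varphi(\lambda/\tau).$$
The last expression equals $y\,\tau(e^{\lambda/\tau}-1)=y/\kappa$. ∎

*Proof of Lemma 4.5.* Fix a cell $c$. By heredity, the algorithm could have chosen $S_i\setminus E^c$. That choice leaves $z_c$ unchanged, and gives no other cell a larger load than $S_i$ does. The optimality of $S_i$ therefore implies
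$$\Phi_c(z_c(A_i))-\Phi_c(z_c(A_{i-1}))\le v(S_i\cap E^c).$$
Let $A$ be the final accepted set. Summing over the batches, we obtain
$$\Phi_c(z_c(A))\le v(A\cap E^c).\tag{7}$$
Put $s=z_c(A)$. By (7), Lemma 4.2(b,c) and (1),
$$b_c\,s\,\varphi(\gamma s)\le R\eta^{-2}b_c\,y_c(A)\le b_c\,s\,\varphi(\gamma).$$
As $\varphi$ is strictly increasing, $s\le1$. ∎

*Proof of Theorem 4.1.* Feasibility is Lemma 4.5. Put $x^{(i)}=z(A_i)$ and
$$u_i=v(S_i)-\Phi(x^{(i)})+\Phi(x^{(i-1)}).$$
The empty set is available, so $u_i\ge0$. Writing $\Phi^*$ for the final potential, we get $\sum_iu_i=\mathrm{ALG}-\Phi^*\ge0$.

The sample $X$ of Lemma 4.4 belongs to $\mathcal F_i$. Since $z_c(A_{i-1}\cup X)\le x_c^{(i-1)}+z_c(X)$ and $x^{(i-1)}\le x^{(i)}$, accepting $X$ would increase $\Phi_c$ by at most
$$\frac1\gamma\, b_ce^{\gamma x_c^{(i)}}\big(e^{\gamma z_c(X)}-1\big).$$
Compare $S_i$ with $X$ and take expectations. Lemma 4.4 gives
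$$u_i\ge\frac\mu\gamma\,v(O_i)-\frac1{\kappa\gamma}\,\pi(O_i).$$
Summing over $i$ and applying Lemma 4.3,
$$\mathrm{ALG}-\Phi^*\ge\frac{\mu-3\eta}{\gamma}\,\mathrm{OPT}-\frac{\Phi^*}{1-2\eta}.$$
Since $\Phi^*\le\mathrm{ALG}$, it follows that $(\mu-3\eta)\,\mathrm{OPT}/\gamma\le\mathrm{ALG}/(1-2\eta)$.

For the asymptotic claims, use the first choice in (2) when $\delta=O(1)$, and the second when $\delta\to0$. Uniformity in $\tau$ follows from $\lambda\ge\ln\frac32$. ∎

## 5. The Co-location Variant

The base $3/2$ comes from a game on three resources. One batch asks for an interval to the left of a certain moment, and the algorithm picks one resource for it. A second batch asks for an interval to the right, on either of the other two resources. The offline solution serves both batches on the third resource. The game continues on the two resources that the algorithm used, with rewards multiplied by $3/2$.

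**Theorem 5.1.** *Fix $\kappa\in\{1,2\}$, positive integers $\tau$ and $q$, and bounds $\bar\rho,\bar d,\xi\ge1$. Put $R=\bar\rho\bar d\xi$. For a sufficiently large number of resources and a suitable $d^{\min}$, every deterministic algorithm has competitive ratio at least*
$$\frac{\ln R}{\lambda(\kappa,\tau)}-4.$$
*This holds with $q$ identical requests per batch, $\epsilon=1/(q\tau)$, and co-location as the only side constraint. If $\xi<2$, the instances are one-dimensional.*

We describe the adversary and then analyze it in two lemmas.

**Parameters.** Let $g=\kappa\tau$ and $\beta=1+1/g$, so that $\lambda=\tau\ln\beta$. Put
$$H_1=\lfloor\log_\beta\bar\rho\rfloor,\qquad H_2=\lfloor\log_\beta\bar d\rfloor,\qquad H_3=\lfloor\log_\beta\max\{1,\xi/2\}\rfloor.$$
There are $H=1+H_1+H_2+H_3$ rounds. We have $H>\log_\beta(R/2)-2$, and hence
$$H/\tau>\ln R/\lambda-3.8.\tag{8}$$

Let $L$ be a large integer. Round $h$ starts with
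$$\nu_h=L\,g^{h-1}(g+1)^{H-h+1}$$
*active* resources, and it contains $\nu_{h+1}=\nu_h/\beta$ batches. Initially all $\nu_1$ resources are active. The batches arrive at slots $1,\dots,B$, where $B=\sum_{h=1}^H\nu_{h+1}$. Let $D=d^{\min}$ be a multiple of $g^H$ with $D\ge\max\{B,2^H\}$.

**Requests.** Every request has weight $w=1/(q\tau)$ in the first dimension, whose capacity is 1. For round $h$, write $h-1=h_1+h_2+h_3$ with $0\le h_l\le H_l$. The requests of this round have density $\beta^{h_1}$ and the integer duration $D\beta^{h_2}$.

If $\xi\ge2$, they also have weight $(2\beta^{h_3}-1)w$ in a second dimension of capacity $\xi$, over the same interval. This dimension is never relatively fuller than the first, so we ignore it below. Assumptions (A1)–(A3) hold, and every batch has total weight $1/\tau$. Measured in units of $D$, or of $2D$ if $\xi\ge2$, the reward per unit weight in round $h$ is $\beta^{h-1}$.

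**A round.** The *load* of a resource is the total weight that the algorithm has accepted on it. Sort the active resources by load and cut the list into consecutive groups of $g+1$. At the start of the round, all resources are unmarked.

For each group, present $g$ batches in turn. A batch is eligible exactly on the unmarked members of its group. After the algorithm decides, mark the resource that it used. If it accepted nothing, mark any unmarked member. The one member that is unmarked after $g$ batches is *retired*, and the others stay active.

**Intervals.** If $\kappa=1$, each interval starts on arrival.

If $\kappa=2$, every resource has a *core*. Initially this is a block of $2^H$ slots that starts after slot $B+\bar dD$. On each eligible resource, the first $\tau$ batches of a group ask for the interval that ends at the last slot of the left half of the core. The other $\tau$ batches ask for the interval that starts at the first slot of the right half. As $D\ge2^H$, each interval covers the corresponding half. When a resource is marked, its core is replaced by the half covered by the current batch. A core is halved at most once per round, so this is well defined.

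**Lemma 5.2.** *All requests can be accepted offline, and $\mathrm{OPT}=H\nu_2/\tau$.*

**Lemma 5.3.** *The algorithm earns at most $\nu_2(1+H/L)$.*

*Proof of Lemma 5.2.* Assign the $g$ batches of each group to its retired resource, which is eligible for all of them. A resource is retired at most once.

If $\kappa=1$, it receives $\tau$ batches of weight $1/\tau$. If $\kappa=2$, its core does not change during the round, so it receives $\tau$ batches on each of two disjoint intervals. In both cases the assignment is feasible and co-located. Round $h$ earns $\nu_{h+1}\beta^{h-1}/\tau=\nu_2/\tau$. ∎

*Proof of Lemma 5.3.* All intervals accepted on a resource have a common slot. For $\kappa=1$ it is slot $B$, and for $\kappa=2$ it is any slot of the current core. So every load lies in $[0,1]$.

Let $\omega_h$ be the average load of the active resources at the start of round $h$, with $\omega_{H+1}$ the average at the end. Then $\omega_1=0$ and $\omega_{H+1}\le1$. Let $Y_h$ be the weight accepted in round $h$. All of it goes to resources that stay active.

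Consider the loads at the start of the round. In each group, the $g$ survivors have total load at least $g$ times the group average, minus the difference between the largest and smallest load in the group. The groups are consecutive in sorted order, so these differences sum to at most 1. Thus
$$\nu_{h+1}\omega_{h+1}\ge\nu_{h+1}\omega_h-1+Y_h.$$
Divide by $\nu_{h+1}\ge L$ and sum over $h$, to obtain $\sum_hY_h/\nu_{h+1}\le1+H/L$. Consequently,
$$\mathrm{ALG}=\sum_h\beta^{h-1}Y_h=\nu_2\sum_h\frac{Y_h}{\nu_{h+1}}\le\nu_2(1+H/L).\qquad∎$$

*Proof of Theorem 5.1.* By the two lemmas, the ratio is at least $H/\big(\tau(1+H/L)\big)$. Take $L$ large and use (8). ∎

Since $q$ is arbitrary, the bound holds for arbitrarily small weights. It therefore matches Theorem 4.1 for all $\kappa$ and $\tau$.

For $q=1$, co-location imposes nothing. Taking $\tau\ge1/\epsilon$ then gives the yardstick: even without side constraints, and for any $\epsilon>0$, every deterministic algorithm has ratio at least $\kappa\ln R-4$.

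## 6. The Load Balancing Variant and $p$-Systems

For $p$-systems, it suffices to accept pairs one at a time and to update the prices inside the batch. This update removes the dependence on the quota from the weight bound. We keep the parameters in (1).

> **Algorithm 2.** Start with $A=\emptyset$. For each batch $i$, set $S_i=\emptyset$ and repeat:
> 1. For every $j\in E_i\setminus S_i$ with $S_i\cup\{j\}\in\mathcal F_i$, compute
> $$r_j=v_j-\varphi(\delta)\sum_cb_ce^{\gamma z_c(A)}a_{jc}.$$
> 2. If no such pair has $r_j>0$, end the batch. Otherwise, add a pair with the largest $r_j$ to $S_i$ and to $A$.

Given a membership test for $\mathcal F_i$, the number of operations is polynomial in the numbers of pairs, dimensions and slots.

**Theorem 6.1.** *Assume (A1)–(A3). Suppose that every $\mathcal F_i$ is a $p$-system and that $3\eta\varphi(\delta)<1$. Algorithm 2 is feasible, and its competitive ratio is at most*
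$$\frac{1}{1-3\eta\varphi(\delta)}\,\max\Big\{p,\ \frac{\kappa\gamma\varphi(\delta)}{1-2\eta}\Big\}.$$
*With $\eta=1/\ln R$ and $\epsilon=o(1/\log R)$, this is $(1+o(1))\max\{p,\kappa\ln R\}$.*

For an accepted pair $j$, let $\hat r_j$ be the value of $r_j$ at the moment of acceptance. Let $\Phi^*$ be the final potential. Define $\pi$ as in Lemma 4.3, using the loads $z(A)$ at the end of each batch.

**Lemma 6.2.** *Algorithm 2 respects all capacities, and $0\le\sum_i\hat r(S_i)\le\mathrm{ALG}-\Phi^*$.*

**Lemma 6.3.** *For every batch, $v(O_i)-\varphi(\delta)\pi(O_i)\le p\,\hat r(S_i)$.*

*Proof of Lemma 6.2.* Accepting $j$ increases $\Phi_c$ by at most
$$\frac1\gamma\, b_ce^{\gamma z_c(A)}(e^{\gamma a_{jc}}-1)\le\varphi(\delta)\,b_ce^{\gamma z_c(A)}a_{jc}.$$
So $v_j$ is at least $\hat r_j>0$ plus the total increase in potential. Summing over the accepted pairs proves the stated inequalities.

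In particular, $v_j$ covers the increase of $\Phi_c$ in each cell that $j$ meets. Hence (7) holds, and the rest of the proof of Lemma 4.5 applies unchanged. ∎

*Proof of Lemma 6.3.* Put $r_j'=v_j-\varphi(\delta)\pi_j$. Prices only increase, so $r_j\ge r_j'$ throughout the batch. The set of candidates only shrinks, so the successive values $\hat r_j$ are nonincreasing.

For $s>0$, let
$$S^s=\{j\in S_i:\hat r_j\ge s\},\qquad O^s=\{j\in O_i:r_j'\ge s\}.$$
The set $S^s$ is an initial part of the accepted sequence. If some $j\in O^s\setminus S^s$ could be added to it, the algorithm would next have accepted a pair with $\hat r\ge s$, which is a contradiction.

Thus $S^s$ is a maximal member of $\mathcal F_i$ within $S^s\cup O^s$. Since $O^s\in\mathcal F_i$, we get $|O^s|\le p|S^s|$. Integrating over $s>0$ gives $\sum_{j\in O_i}\max\{r_j',0\}\le p\,\hat r(S_i)$. ∎

*Proof of Theorem 6.1.* Feasibility is part of Lemma 6.2. Lemmas 6.2, 6.3 and 4.3 give
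$$\big(1-3\eta\varphi(\delta)\big)\mathrm{OPT}\le p\,(\mathrm{ALG}-\Phi^*)+\frac{\kappa\gamma\varphi(\delta)}{1-2\eta}\,\Phi^*.$$
Both $\mathrm{ALG}-\Phi^*$ and $\Phi^*$ are nonnegative, and the bound follows. ∎

The logarithmic range of $p$ has the right order. Co-location of $q$ requests is a $q$-system. If $p/\log R\to\infty$, Theorem 5.1 with $q=p$ and $\tau=1$ shows that $p$-systems with $\epsilon=1/p=o(1/\log R)$ already incur the full cost of arbitrary constraints.

## 7. Randomized Algorithms

The adversary of Section 5 observes which resource the algorithm picks. We now show that this information is essential when the fluctuation is mainly in the densities.

Assume that $\bar d_k$ and $\xi_k$ are bounded by a constant and that $\epsilon=O(1/\log R)$. Set $\eta=1/\ln R$ and $\zeta=(\ln R)^{-1/3}$. In this section, define $\gamma$ by
$$\varphi((1-\zeta)\gamma)=R/\eta^2.$$
Then $\gamma=(1+o(1))\ln R$ and $\delta=\gamma\epsilon=O(1)$.

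By (A2), a pair uses at most $\xi_k$ dimensions. It therefore meets at most $Q=\max_k\xi_k(\bar d_k/\eta+2)=O(\gamma)$ cells. Put
$$\sigma=\frac{\delta+4\varphi(\delta)+\ln(2Q)}{\gamma}=O\Big(\frac{\ln\gamma}{\gamma}\Big).$$
Call $S\in\mathcal F_i$ *light* if $y_c(S)\le\sigma$ for all $c$. The light sets form a hereditary family.

> **Algorithm 3.** Start with $x^{(0)}=0$. For each batch $i$:
> 1. Choose a distribution on light sets $S$ maximizing $\mathbb E\,v(S)-\Phi(x^{(i-1)}+\mathbb E\,y(S))$. Set $x^{(i)}=x^{(i-1)}+\mathbb E\,y(S)$.
> 2. Draw $S_i$ from this distribution, independently of earlier draws.
> 3. Accept $j\in S_i$ if $\sum_{i'<i}y_c(S_{i'})\le1-\sigma$ for every cell $c$ that $j$ meets.

Ties in step 1 are broken deterministically, so the distributions depend only on the input.

**Theorem 7.1.** *Assume (A1)–(A3), with $\bar d_k,\xi_k=O(1)$ and $\epsilon=O(1/\log R)$. For arbitrary hereditary families, Algorithm 3 is always feasible. Its competitive ratio against an oblivious adversary is at most $(1+o(1))\kappa\ln R$.*

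Let $V=\sum_i\mathbb E\,v(S_i)$, and let $x$ be the final vector $x^{(i)}$.

**Lemma 7.2.** *Algorithm 3 is always feasible, and $\mathbb E\,\mathrm{ALG}\ge(1-o(1))V$.*

**Lemma 7.3.** *$(1-3\eta)\,\mathrm{OPT}\le\kappa\gamma V/(1-2\eta)$.*

*Proof of Lemma 7.2.* The side constraints hold by heredity. For a cell $c$, consider the last batch in which a pair meeting $c$ is accepted. Earlier batches contribute at most $1-\sigma$ to $y_c$, and this batch contributes at most $\sigma$. So the capacities are respected.

Deleting $E^c$ from the random set in step 1 gives another allowed distribution. As in the proof of Lemma 4.5, this implies
$$\Phi_c(x_c)\le\sum_i\mathbb E\,v(S_i\cap E^c)\le R\eta^{-2}b_cx_c.$$
Hence $x_c\le1-\zeta$.

For large $R$ we have $\sigma\le\zeta/2$. The sum tested in step 3 is independent of $S_i$. Its terms are independent, lie in $[0,\sigma]$, and have total mean at most $1-\zeta$. By Bernstein's inequality, it exceeds $1-\sigma$ with probability at most $e^{-\zeta^2/(8\sigma)}$. A drawn pair is therefore rejected with probability at most $Qe^{-\zeta^2/(8\sigma)}=o(1)$. ∎

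*Proof of Lemma 7.3.* Define $\pi$ from the vectors $x^{(i)}$ as in Lemma 4.3. Put $r_j=v_j-\pi_j$ and
$$u_i=\mathbb E\,v(S_i)-\Phi(x^{(i)})+\Phi(x^{(i-1)})\ge0.$$
Moving the distribution in step 1 towards a fixed light set $X'$ cannot improve the objective. Differentiating, and then using the convexity of $\Phi$, we obtain
$$r(X')\le\mathbb E\,r(S_i)\le u_i.\tag{9}$$

Let $X$ contain each $j\in O_i$ with $r_j>0$ independently with probability $2/\gamma$. Form $X'$ by deleting every pair that meets a cell with $y_c(X)>\sigma$. Then $X'$ is light.

The calculation in (4), with $\mu=2$ and $y\le2$, gives
$$\mathbb E\big[e^{\gamma y_c(X)}\mid j\in X\big]\le e^{\delta+4\varphi(\delta)}=\frac{e^{\gamma\sigma}}{2Q}.$$
By Markov's inequality and a union bound, a sampled pair survives with probability at least $1/2$. Taking expectations in (9) yields $r(O_i)\le\gamma u_i$.

Summing over $i$ and applying Lemma 4.3,
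$$(1-3\eta)\,\mathrm{OPT}\le\gamma\big(V-\Phi(x)\big)+\frac{\kappa\gamma}{1-2\eta}\Phi(x)\le\frac{\kappa\gamma}{1-2\eta}V,$$
because $V-\Phi(x)=\sum_iu_i\ge0$. ∎

*Proof of Theorem 7.1.* Combine Lemmas 7.2 and 7.3, and use $\gamma=(1+o(1))\ln R$. ∎

Theorem 5.1 applies with $\bar d=\xi=1$, and $1/\lambda>\kappa$. So for every fixed $\tau$, randomization strictly improves the leading constant under side constraints, however small the weights are.

## References

[1] Y. Amidu, K. Elbassioni, A. F. Gabor, Online multiple resource allocation problems with departures via the primal-dual approach, arXiv:2510.04737 (2025).

[2] B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui, D. Towsley, D. H. K. Tsang, The online knapsack problem with departures, Proc. ACM Meas. Anal. Comput. Syst. 6(3) (2022).

[3] Y. Zhou, D. Chakrabarty, R. Lukose, Budget constrained bidding in keyword auctions and online knapsack problems, WINE (2008).

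[4] F. Ekbatani, Y. Feng, I. Kash, R. Niazadeh, Online job assignment, arXiv:2506.06893 (2025).

[5] Y. Feng, R. Niazadeh, Batching and optimal multi-stage bipartite allocations, arXiv:2211.16581 (2022).

[6] B. Awerbuch, Y. Azar, S. Plotkin, Throughput-competitive on-line routing, FOCS (1993).

[7] N. Buchbinder, J. Naor, The design of competitive online algorithms via a primal-dual approach, Found. Trends Theor. Comput. Sci. 3 (2009).

[8] Y. Bartal, R. Gonen, N. Nisan, Incentive compatible multi unit combinatorial auctions, TARK (2003).

[9] P. Krysta, B. Vöcking, Online mechanism design (randomized rounding on the fly), ICALP (2012).

[10] Y. Azar, J. Naor, R. Rom, The competitiveness of on-line assignments, J. Algorithms 18 (1995).

[11] I. Caragiannis, Better bounds for online load balancing on unrelated machines, SODA (2008).

[12] U. T. Bachmann, M. M. Halldórsson, H. Shachnai, Online selection of intervals and t-intervals, Inf. Comput. 233 (2013).

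[13] B. Korte, D. Hausmann, An analysis of the greedy heuristic for independence systems, Ann. Discrete Math. 2 (1978).
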